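\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,bbm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^\top}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\dfz}{\triangleq}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\aseq}{\stackrel{\textnormal{a.s.}}{=}}

\begin{document}
\title{Short Proofs for Social Learning and Topology Learning over Weak Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit social learning over {\em weak graphs}, where information travels one way from sending sub-networks to receiving agents. Matta, Bordignon, Santos, and Sayed proved that the belief of each receiving agent collapses exponentially fast onto the minimizer of a weighted divergence. They also proved two rank theorems that decide, for Gaussian models and for models with diversity, whether the weights can be recovered from the beliefs. We give simpler proofs of all three theorems under their original hypotheses. First, we obtain the collapse and its exact rate without solving the belief recursion and without any mixing rate: the {\em limit points} of the normalized log-belief ratios form a bounded set contained in its own image under one averaging step, and this forces the set to be a single point. Second, we show that the rank governing topology learning equals one plus the rank of a matrix of {\em double differences} of divergences. This matrix is an outer product in the Gaussian case, and it has full rank for almost all divergences.
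\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ocial} learning describes agents that choose among finitely many hypotheses by merging private observations with the opinions of their neighbors. Over a weak graph, some groups of agents broadcast their opinions and listen to no outsider. Two questions then arise. The direct one is which hypothesis a listener ends up believing. The reverse one is whether the beliefs of that listener disclose how strongly each group has influenced it.

Matta, Bordignon, Santos, and Sayed~\cite{MBSS} answer the first question in their Theorem~1, on which the rest of their analysis depends, and the second in their Theorems~2 and~3. Since they present both answers as main contributions, we prove all three theorems, and we keep their numbering. The statements are theirs; the contribution of this work lies in the proofs.

\subsection{Related Work}
Learning over weak graphs was studied in~\cite{YingSayed,Salami}. The rule that averages logarithmic beliefs was analyzed for strongly-connected networks in~\cite{Lalitha,Nedic}, and for weak graphs in~\cite{MSS,MBSS}. A book-length account is given in~\cite{Book}.

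The established route to belief convergence solves a linear recursion for the log-belief ratios. The solution is a sum of past data weighted by powers of the combination matrix, and one must show that the powers can be replaced by their limit. This takes an estimate, because the data are unbounded and the powers that multiply the newest data stay far from the limit. One can split the sum into old and recent terms, as in~\cite{Lalitha}, or control it through the geometric convergence rate of the powers, as in~\cite{Shahrampour,Nedic,Hare}. In~\cite[App.~A]{MBSS} this step is delegated to~\cite{Lalitha,Nedic}.

For the rank theorems, the only earlier proofs known to us are those in~\cite[Apps.~B and~C]{MBSS}; the companion paper~\cite{MBSS2} states the results without proof. The Gaussian case is treated through the theory of Euclidean distance matrices and of linear matrix equations, and the diversity case through conditioning. Our detailed comparisons refer to the arXiv version of~\cite{MBSS}. We have not made a line-by-line comparison with its journal version or with~\cite{Book}.

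\subsection{Main Results}
The proofs rest on two observations. The first concerns the set $\mathcal{K}$ of limit points of the log-belief ratios divided by time. If $A$ is the combination matrix, then:
\beq
\boxed{\mathcal{K}\subseteq A\T\mathcal{K}}
\label{eq:idea1}
\eeq
By the law of large numbers, the limit of the powers of $A\T$ maps all of $\mathcal{K}$ to one point. Iterating~(\ref{eq:idea1}) shows that $\mathcal{K}$ consists of that point, which gives Theorem~\ref{th:collapse}.

The second concerns the matrix $C_k$ of the topology learning problem at agent $k$. If $\Delta$ is the matrix of double differences of the divergences, then (Lemma~\ref{lem:rank}):
\beq
\boxed{\rank(C_k)=1+\rank(\Delta)}
\label{eq:idea2}
\eeq
Theorems~\ref{th:gauss} and~\ref{th:div} follow by inspecting $\Delta$.

The underlying devices are classical. The log-ratio recursion is used in~\cite{Lalitha,Nedic,MBSS}, and our last step from ratios to beliefs is that of~\cite{MBSS}. Projecting a network recursion on its Perron directions is standard~\cite{Sayed}. Invariance of limit sets is the idea behind LaSalle's principle~\cite{LaSalle}. Double differencing is how Schoenberg~\cite{Schoenberg} and Young and Householder~\cite{YH} turn squared distances into inner products. We are not aware of an earlier use of~(\ref{eq:idea1}) or~(\ref{eq:idea2}) for these theorems.

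No result proved in~\cite{MBSS} is invoked. Apart from elementary linear algebra and analysis, we use the strong law of large numbers, Fubini's theorem, and the limit~(\ref{eq:Ainf}), which defines the weights appearing in the statements.

{\em Notation}. Random quantities are in boldface. We write $\one_L$ for the all-ones vector of length $L$, $I_L$ for the identity matrix, $e_m$ for the $m$-th coordinate vector, and $\|\cdot\|$ for the maximum norm. An empty matrix has rank $0$, and the $0\times 0$ matrix has determinant $1$.

\section{Background}
\subsection{Data Model and Inference}
The setting is that of~\cite{MBSS}. There are $N$ agents and a set of hypotheses $\Theta=\{1,\ldots,H\}$. At times $i=1,2,\ldots$, agent $k$ observes $\bm{\xi}_{k,i}$, drawn from a density or mass function $f_k$. Observations at different times are independent, and those of different agents at the same time may be dependent. Agent $k$ describes hypothesis $\theta$ by a likelihood $L_k(\xi|\theta)$, abbreviated $L_k(\theta)$. None of the likelihoods need equal $f_k$.

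\begin{assumption}[Finite Divergences]
\label{as:kl}
For every $k$ and $\theta$, the Kullback-Leibler divergence satisfies:
\beq
D[f_k||L_k(\theta)]\dfz\mathbb{E}\left[\log\frac{f_k(\bm{\xi}_{k,i})}{L_k(\bm{\xi}_{k,i}|\theta)}\right]<\infty.
\label{eq:kl}
\eeq
\end{assumption}

\begin{remark}[Integrability]
\label{rem:int}
The negative part of $\log(f_k/L_k(\theta))$ is at most $L_k(\theta)/f_k$, whose mean under $f_k$ is at most $1$. Hence the logarithm in~(\ref{eq:kl}) is integrable. In particular, $0<L_k(\bm{\xi}_{k,i}|\theta)<\infty$ almost surely (a.s.).~\hfill$\square$
\end{remark}

\subsection{Social Learning Algorithm}
Let $A=[a_{\ell k}]$ be a nonnegative $N\times N$ matrix whose columns sum to $1$, where $a_{\ell k}$ is the weight that agent $k$ gives to agent $\ell$. Each agent computes an intermediate belief $\bm{\psi}_{k,i}$ and then a belief $\bm{\mu}_{k,i}$:
\beq
\boxed{\bm{\psi}_{k,i}(\theta)\propto\bm{\mu}_{k,i-1}(\theta)\,L_k(\bm{\xi}_{k,i}|\theta)}
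\label{eq:update}
\eeq
\beq
\boxed{\bm{\mu}_{k,i}(\theta)\propto\exp\left\{\sum_{\ell=1}^N a_{\ell k}\log\bm{\psi}_{\ell,i}(\theta)\right\}}
\label{eq:combine}
\eeq
Here $\propto$ means equality after normalizing to unit sum over $\Theta$.

\begin{assumption}[Positive Initial Beliefs]
\label{as:init}
For every $k$ and $\theta$, $\mu_{k,0}(\theta)>0$.~\hfill$\square$
\end{assumption}

By Remark~\ref{rem:int} and induction, all beliefs and intermediate beliefs are then a.s.\ positive.

\section{Weak Graphs}
The agents are split into a sending set $\mathcal{S}=\mathcal{N}_1\cup\dots\cup\mathcal{N}_S$ and a receiving set $\mathcal{R}$, which is also a union of sub-networks. Within every sub-network, each agent can reach each other agent along edges of positive weight. Sending sub-network $\mathcal{N}_s$ has $N_s$ agents, at least one self-loop, and no incoming edge from outside. Every receiving sub-network is reached from every sending one. With the sending agents listed first:
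\beq
A=\begin{bmatrix}A_{\mathcal{S}}&A_{\mathcal{SR}}\\0&A_{\mathcal{R}}\end{bmatrix},\qquad
A_{\mathcal{S}}={\sf blockdiag}\{A_{\mathcal{N}_1},\ldots,A_{\mathcal{N}_S}\}.
\eeq
Like~\cite{MBSS}, we start from the limit theorem for finite Markov chains with aperiodic closed classes, in the form given in~\cite{YingSayed}:
\beq
A_\infty\dfz\lim_{m\to\infty}A^m=\begin{bmatrix}E&EW\\0&0\end{bmatrix},\qquad
W=A_{\mathcal{SR}}\sum_{j=0}^\infty A_{\mathcal{R}}^j.
\label{eq:Ainf}
\eeq
The matrix $E$ is block diagonal with blocks $p^{(s)}\one_{N_s}\T$, where $p^{(s)}$ is the unique probability vector fixed by $A_{\mathcal{N}_s}$. We set $\omega_{\ell k}\dfz[A_\infty]_{\ell k}$, so that $\sum_{\ell\in\mathcal{S}}\omega_{\ell k}=1$ for every $k$.

\section{Limiting Beliefs of Receiving Agents}
The choice made by agent $k$ is governed by the average divergence:
\beq
\boxed{\mathscr{D}_k(\theta)\dfz\sum_{\ell\in\mathcal{S}}\omega_{\ell k}\,D[f_\ell||L_\ell(\theta)]}
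\label{eq:avdiv}
\eeq

\begin{assumption}[Unique Minimizer]
\label{as:min}
For every $k$, the minimum of $\mathscr{D}_k$ is attained at exactly one hypothesis, denoted by $\theta_k^\star$.~\hfill$\square$
\end{assumption}

\begin{theorem}[Belief Collapse]
\label{th:collapse}
Let Assumptions~\ref{as:kl}--\ref{as:min} hold, and let $k\in\mathcal{R}$. Then:
\beq
\boxed{\lim_{i\to\infty}\bm{\mu}_{k,i}(\theta_k^\star)\aseq 1}
\label{eq:collapse}
\eeq
and, for every $\theta\neq\theta_k^\star$:
\beq
\boxed{\lim_{i\to\infty}\frac{\log\bm{\mu}_{k,i}(\theta)}{i}\aseq\mathscr{D}_k(\theta_k^\star)-\mathscr{D}_k(\theta)}
\label{eq:rate}
\eeq
Both limits also hold with $\bm{\psi}_{k,i}$ in place of $\bm{\mu}_{k,i}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:1}.
\end{IEEEproof}

\section{Topology Learning}
The reverse problem is posed in~\cite{MBSS} under one more condition, which is in force in this section and the next.

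\begin{assumption}[Homogeneous Sending Sub-Networks]
\label{as:hom}
All agents in $\mathcal{N}_s$ share one true distribution $f^{(s)}$ and one family of likelihoods $L^{(s)}(\theta)$, for $s=1,\ldots,S$.~\hfill$\square$
\end{assumption}

Define the $H\times S$ matrix $D=[d_{\theta s}]$ and the vector of aggregate weights $x_k=[x_{1k},\ldots,x_{Sk}]\T$ by:
\beq
d_{\theta s}\dfz D[f^{(s)}||L^{(s)}(\theta)],\qquad x_{sk}\dfz\sum_{\ell\in\mathcal{N}_s}\omega_{\ell k}.
\eeq
Then $\mathscr{D}_k(\theta)=[Dx_k]_\theta$ and $\one_S\T x_k=1$. For $k\in\mathcal{R}$, Eq.~(\ref{eq:Ainf}) gives $x_{sk}=\sum_{\ell\in\mathcal{N}_s}[W]_{\ell k}$, which is positive because a path leads from $\mathcal{N}_s$ to $k$.

By Theorem~\ref{th:collapse}, an observer of a receiving agent $k$ obtains, in the limit, the hypothesis $\theta_k^\star$ and the vector $y_k$ with entries $\mathscr{D}_k(\theta_k^\star)-\mathscr{D}_k(\theta)$. If the observer knows $D$, recovering $x_k$ amounts to solving:
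\beq
C_k\,\widetilde{x}=\begin{bmatrix}y_k\\1\end{bmatrix},\quad \widetilde{x}>0,
\qquad\textnormal{where}\quad
C_k\dfz\begin{bmatrix}(\one_H e_{\theta_k^\star}\T-I_H)D\\ \one_S\T\end{bmatrix}.
\label{eq:system}
\eeq
Topology learning is called {\em feasible} when $x_k$ is the only solution.

\section{When Is Topology Learning Feasible?}
Introduce the $(H-1)\times(S-1)$ matrix $\Delta$ of double differences:
\beq
\boxed{\Delta_{\theta s}\dfz d_{\theta s}-d_{1s}-d_{\theta 1}+d_{11}},\qquad \theta=2,\ldots,H,\quad s=2,\ldots,S.
\label{eq:Delta}
\eeq
Any additive term of $d_{\theta s}$ that depends on $\theta$ alone, or on $s$ alone, cancels in~(\ref{eq:Delta}). Unlike $C_k$, the matrix $\Delta$ does not involve the minimizer $\theta_k^\star$.

\begin{lemma}[Rank Identity]
\label{lem:rank}
Let $k\in\mathcal{R}$. Whatever the value of $\theta_k^\star$:
\beq
\boxed{\rank(C_k)=1+\rank(\Delta)}
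\label{eq:rank}
\eeq
Moreover, topology learning is feasible exactly when $\rank(C_k)=S$, which requires $H\geq S$.
\end{lemma}
\begin{IEEEproof}
The equation $C_kv=0$ says that the entries of $v$ sum to zero and that the entries of $Dv$ are all equal, that is:
\beq
v_1=-\sum_{s=2}^S v_s,\qquad \sum_{s=1}^S(d_{\theta s}-d_{1s})v_s=0\quad(\theta=2,\ldots,H).
\eeq
Substituting for $v_1$ turns the second condition into $\Delta\,[v_2,\ldots,v_S]\T=0$. The kernels of $C_k$ and $\Delta$ thus have the same dimension. Since $C_k$ has one more column than $\Delta$, we obtain~(\ref{eq:rank}).

The solutions of~(\ref{eq:system}) are the positive vectors $x_k+v$ with $C_kv=0$. Since $x_k>0$, every sufficiently small $v$ in the kernel qualifies, so the solution is unique exactly when the kernel is trivial. Finally, (\ref{eq:rank}) gives $\rank(C_k)\leq H$.
\end{IEEEproof}

The feasibility criterion is~\cite[Lemma~1]{MBSS}. It explains why the rank matters, but only~(\ref{eq:rank}) is used in the proofs below.

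\subsection{Structured Gaussian Models}
\begin{theorem}[Rank under Structured Gaussian Models]
\label{th:gauss}
Let $H\geq S\geq 2$. Suppose that, for every $s$, the likelihood $L^{(s)}(\theta)$ is Gaussian with mean $\mathsf{m}_\theta$ and variance $1$, and $f^{(s)}$ is Gaussian with mean $\nu_s$ and variance $1$. Suppose that $\mathsf{m}_1,\ldots,\mathsf{m}_H$ are distinct and that $\nu_1,\ldots,\nu_S$ are distinct. Then, under Assumption~\ref{as:min}, for every $k\in\mathcal{R}$:
\beq
\boxed{\rank(C_k)=2}
\eeq
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:2}.
\end{IEEEproof}

For this model, feasibility is therefore equivalent to $S=2$. The statement in~\cite{MBSS} also asks that each $\nu_s$ be one of the $\mathsf{m}_\theta$, which brings distance matrices into play. Our proof does not need this condition.

\begin{remark}[Role of the Dimension]
Suppose the sending sub-networks share likelihoods of the form $h(\xi)\exp\{\eta_\theta\T t(\xi)-b_\theta\}$, where the statistic $t(\xi)\in\mathbb{R}^n$ has finite mean $\tau_s$ under $f^{(s)}$. Then $d_{\theta s}-d_{1s}=b_\theta-b_1-(\eta_\theta-\eta_1)\T\tau_s$, so that:
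\beq
\Delta_{\theta s}=-(\eta_\theta-\eta_1)\T(\tau_s-\tau_1).
\eeq
Hence $\rank(C_k)\leq n+1$. When the vectors $\eta_\theta-\eta_1$ span $\mathbb{R}^n$, feasibility is equivalent to affine independence of $\tau_1,\ldots,\tau_S$. The obstruction in Theorem~\ref{th:gauss} is thus that the shared statistic is scalar.~\hfill$\square$
\end{remark}

\subsection{Diversity Models}
The network is now held fixed, and the divergences are drawn at random.

\begin{theorem}[Rank under Models with Diversity]
\label{th:div}
Let $H\geq S$, and let the entries of $\bm{D}$ have a joint density with respect to Lebesgue measure on $\mathbb{R}_+^{H\times S}$. Then Assumption~\ref{as:min} holds with probability $1$ and, for every $k\in\mathcal{R}$:
\beq
\boxed{\mathbb{P}\left[\bm{\theta}_k^\star\textnormal{ is unique and }\rank(\bm{C}_k)=S\right]=1}
\eeq
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:3}.
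\end{IEEEproof}

\section{Present Proofs vs.\ Earlier Proofs}
For Theorem~\ref{th:collapse}, the earlier arguments spend their effort on a sum of data weighted by matrix powers. That sum is never formed here, so there is nothing to split and no convergence rate to establish. Time is sent to infinity first, which removes the data from the recursion. The matrix powers enter only afterwards, acting on a fixed bounded set.

For Theorem~\ref{th:gauss}, the proof in~\cite{MBSS} uses a rank bound and a range property of distance matrices, a lemma on pseudoinverses, Sylvester's inequality with its equality case, and a solvability criterion for matrix equations. It also separates the cases $H=S=2$, $H>S=2$, and $S>2$. All of this is replaced by eliminating one variable and expanding one square.

For Theorem~\ref{th:div}, the proof in~\cite{MBSS} decomposes over the values of the random minimizer, treats $H>S$ and $H=S$ separately, and in the latter case conditions on $S-1$ columns of $\bm{D}$. Since $\Delta$ contains neither the minimizer nor the row of ones, a single determinant covers all cases.

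\appendices

\section{Proof of Theorem~\ref{th:collapse}}
\label{app:1}
Write $P\dfz A\T$ and $\Pi\dfz A_\infty\T$. Since $P^m\to\Pi$, we have $\Pi P=P\Pi=\Pi$. Since the rows of $P$ are probability vectors, $\|Pv\|\leq\|v\|$ for all $v$. We begin with a deterministic statement.

\begin{lemma}[Single Limit Point]
\label{lem:limit}
Let $\lambda_i,z_i\in\mathbb{R}^N$ satisfy $\lambda_i=P\lambda_{i-1}+z_i$ for $i\geq2$. Suppose that $\frac1i\sum_{t=1}^i z_t\to\bar z$ and that $\frac1i\sum_{t=1}^i\|z_t\|$ is bounded. Then:
\beq
\boxed{\lambda_i/i\to\Pi\bar z}
\eeq
\end{lemma}
\begin{IEEEproof}
The sequence $u_i\dfz\lambda_i/i$ is bounded, because $\|\lambda_i\|\leq\|\lambda_{i-1}\|+\|z_i\|$. It suffices to show that its (bounded) set $\mathcal{K}$ of subsequential limits contains no point other than $\Pi\bar z$.

First, $\Pi\lambda_i=\Pi\lambda_{i-1}+\Pi z_i$. Hence $\Pi u_i\to\Pi\bar z$, and:
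\beq
\Pi w=\Pi\bar z\qquad\textnormal{for all }w\in\mathcal{K}.
\label{eq:proj}
\eeq
Second, convergence of the averages of $z_i$ implies $z_i/i\to0$, so that:
\beq
u_i-Pu_{i-1}=\frac{z_i-Pu_{i-1}}{i}\to0.
\label{eq:step}
\eeq
Given $u\in\mathcal{K}$, choose a subsequence along which $u_i\to u$ and $u_{i-1}$ also converges. Its limit $w$ lies in $\mathcal{K}$, and~(\ref{eq:step}) gives $u=Pw$. Thus $\mathcal{K}\subseteq P\mathcal{K}$.

By iteration, for every $m$ we can write $u=P^mw_m$ with $w_m\in\mathcal{K}$. Then~(\ref{eq:proj}) yields:
\beq
u-\Pi\bar z=(P^m-\Pi)\,w_m.
\eeq
The right-hand side tends to zero as $m\to\infty$, since $\mathcal{K}$ is bounded. Therefore $u=\Pi\bar z$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:collapse}]
Fix $k$ and $\theta\neq\theta_k^\star$. Let $\bm{\lambda}_i$ and $\bm{z}_i$ be the vectors whose $\ell$-th entries are:
\beq
\bm{\lambda}_{\ell,i}\dfz\log\frac{\bm{\psi}_{\ell,i}(\theta)}{\bm{\psi}_{\ell,i}(\theta_k^\star)},\qquad
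\bm{z}_{\ell,i}\dfz\log\frac{L_\ell(\bm{\xi}_{\ell,i}|\theta)}{L_\ell(\bm{\xi}_{\ell,i}|\theta_k^\star)}.
\eeq
By~(\ref{eq:combine}), the corresponding log-ratios of the beliefs $\bm{\mu}_{\ell,i}$ form the vector $P\bm{\lambda}_i$. By~(\ref{eq:update}), it follows that $\bm{\lambda}_i=P\bm{\lambda}_{i-1}+\bm{z}_i$ for $i\geq2$.

For each $\ell$, the variables $\bm{z}_{\ell,i}$ are independent and identically distributed over $i$. By Remark~\ref{rem:int} they are integrable, with mean $\bar z_\ell=D[f_\ell||L_\ell(\theta_k^\star)]-D[f_\ell||L_\ell(\theta)]$. The strong law of large numbers, applied to $\bm{z}_{\ell,i}$ and $|\bm{z}_{\ell,i}|$ for each $\ell$, shows that the hypotheses of Lemma~\ref{lem:limit} hold a.s. So $\bm{\lambda}_i/i$ and $P\bm{\lambda}_i/i$ both tend a.s.\ to $\Pi\bar z$. By~(\ref{eq:Ainf}) and~(\ref{eq:avdiv}), the $k$-th entry of the second limit reads:
\beq
\lim_{i\to\infty}\frac1i\log\frac{\bm{\mu}_{k,i}(\theta)}{\bm{\mu}_{k,i}(\theta_k^\star)}
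\aseq\sum_{\ell\in\mathcal{S}}\omega_{\ell k}\bar z_\ell
=\mathscr{D}_k(\theta_k^\star)-\mathscr{D}_k(\theta)<0.
\label{eq:ratio}
\eeq
As $\bm{\mu}_{k,i}(\theta_k^\star)\leq1$, we get $\bm{\mu}_{k,i}(\theta)\to0$ a.s.\ for each of the finitely many $\theta\neq\theta_k^\star$, which proves~(\ref{eq:collapse}). The denominator in~(\ref{eq:ratio}) then tends to $1$, which proves~(\ref{eq:rate}). The limit of $\bm{\lambda}_i/i$ gives~(\ref{eq:ratio}) for $\bm{\psi}_{k,i}$, and the same two deductions apply.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:gauss}}
\label{app:2}
For Gaussian distributions of unit variance:
\beq
d_{\theta s}=\tfrac12(\mathsf{m}_\theta-\nu_s)^2=\tfrac12\mathsf{m}_\theta^2+\tfrac12\nu_s^2-\mathsf{m}_\theta\nu_s.
\eeq
The first two terms cancel in~(\ref{eq:Delta}), leaving:
\beq
\boxed{\Delta_{\theta s}=-(\mathsf{m}_\theta-\mathsf{m}_1)(\nu_s-\nu_1)}
\eeq
Thus $\Delta$ is an outer product, and $\Delta_{22}\neq0$ because the means are distinct. Its rank is $1$, and~(\ref{eq:rank}) gives $\rank(C_k)=2$.~\hfill$\blacksquare$

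\section{Proof of Theorem~\ref{th:div}}
\label{app:3}
Consider the following finitely many polynomials in the entries of $D$:
\beq
\det\,[\Delta_{\theta s}]_{\theta,s=2}^{S},\qquad\qquad
\sum_{s=1}^S x_{sk}(d_{\theta s}-d_{\theta's})\quad(\theta\neq\theta',~1\leq k\leq N).
\label{eq:polys}
\eeq
The determinant is defined because $H\geq S$. It equals $1$ when $d_{22}=\dots=d_{SS}=1$ and all other entries of $D$ vanish. Each linear form has a nonzero coefficient because $\sum_s x_{sk}=1$. So none of these polynomials is identically zero.

A nonzero real polynomial vanishes only on a Lebesgue-null set.\footnote{This is standard. Argue by induction on the number of variables, and expand in powers of the last one. Some coefficient is a nonzero polynomial in the other variables, and so is nonzero almost everywhere. Wherever it is nonzero, only finitely many values of the last variable are roots. Fubini's theorem concludes.} Since $\bm{D}$ has a density, with probability $1$ all the quantities in~(\ref{eq:polys}) are nonzero. On this event each $\mathscr{D}_k$ takes $H$ distinct values, so Assumption~\ref{as:min} holds. On the same event $\rank(\bm{\Delta})=S-1$, and~(\ref{eq:rank}) gives $\rank(\bm{C}_k)=S$ for all $k\in\mathcal{R}$.~\hfill$\blacksquare$

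\end{document}
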